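# SHARP QUERY THRESHOLDS FOR THE RESTRICTED DIAGONAL PROPERTY UNDER HARD CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the number of gradient evaluations needed to find a $k$-sparse minimizer on a known feasible set, when the *Restricted Diagonal Property* of Dupé and Anthoine holds only on that set, with unknown diagonal entries in $[1,\Lambda]$. For arbitrary feasible sets, the critical constant is $\sqrt{1-\ln 2}=0.5539\ldots$ Below it, order $2k$ suffices to locate the minimizer up to an error proportional to its gradient. The number of evaluations is linear in $k$ and logarithmic in the other parameters. Above it, $e^{\Omega(k)}$ evaluations can be necessary, on polytopes at order $2k$ and on finite sets at every order.

On convex sets, any constant $\delta<1$ can be reached by raising the order. Let $K=1/(1-\delta^2)$. If the property is assumed only for pairs containing the minimizer, the required order is $\Theta(Ke^K)\,k$ as $\delta\to1$. If it is assumed for all pairs, order $O(K^6)\,k$ suffices. Our upper bounds concern evaluations, not running time.

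***Index Terms***— Sparse optimization, Hard constraints, Restricted Diagonal Property, Query complexity.

## 1. INTRODUCTION

Greedy methods for sparse least squares, such as Subspace Pursuit [1], have been extended to general costs [2, 3, 4]. Dupé and Anthoine [3] analyze their Generalized Subspace Pursuit (GSP) under the Restricted Diagonal Property (RDP) of order $3k$, with a constant of about $0.14$. They point out two attractive features. The gradient may be close to an unknown diagonal operator, so the cost can be badly conditioned. The iterates also respect any hard constraint built into the cost, such as the positivity required by a Poisson likelihood. Their theorem covers the first feature only.

Constrained sparse minimization has its own literature. Constrained matching pursuit depends critically on the feasible set [5], and hard thresholding extends to support-preserving sets [6]. Projected gradient methods handle more general sets [7, 8], with guarantees that deteriorate with the restricted condition number. To our knowledge, no earlier result treats an unknown diagonal together with a general feasible set.

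We determine how far a theorem covering both features can go, for any algorithm, when the diagonal is positive and bounded and only evaluations are counted. There are two main results.

1) On arbitrary feasible sets, the critical constant is $\sqrt{1-\ln2}$.

2) On convex sets, an analysis that uses the RDP only between a feasible point and the solution needs order $\Theta(Ke^K)k$, where $K=1/(1-\delta^2)$. Using the other pairs lowers the order to $O(K^6)k$.

Section 2 gives the algorithm and the theorems. Sections 3 and 4 prove the upper and lower bounds. Section 5 shows that the Poisson positivity constraint can stop GSP itself, even when the constant is exponentially small.

## 2. SPARSE MINIMIZATION UNDER HARD CONSTRAINTS

Let $C\subset\mathbb R^n$ be a known closed set and let $f:\mathbb R^n\to\mathbb R$ be differentiable. We consider

$$\text{Find } a^*\in\operatorname*{argmin}_{x\in C} f(x)\ \text{ s.t. } \|x\|_0\le k. \tag{P}$$

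A *query* returns $f(x)$ and $\nabla f(x)$. We write $x|_s$ for the restriction of $x$ to its $s$ largest entries in magnitude.

### 2.1. Algorithm

Fix an integer $t\ge2$, a constant $\delta\in(0,1)$ and $\Lambda\ge1$. Throughout, $r=t-1$ and $K=1/(1-\delta^2)$. The algorithm also receives $0<\eta\le R$ with $\|a^*\|\le R$ and $\|\nabla f(a^*)|_{tk}\|\le\eta$.

Let $G(x)$ be $\nabla f(x)$ soft-thresholded at level $\eta/\sqrt{tk}$. Define

$$\rho(g,h)=\min\{\|g-Dh\| : D\text{ diagonal},\ D\succeq I\},$$

and define $\rho_\Lambda$ in the same way with $I\preceq D\preceq\Lambda I$. The squares of both are sums over coordinates. Call $(g,h)$ *compatible* if $\rho(g,h)\le\delta\|h\|+4\eta$.

For a list of points $x_l$, let $x_B$ be the average over the index set $B$. A candidate $a$ is tested against the list as follows.

- **(T1)** The pair $(G(x),x-a)$ is compatible for every average $x$ of at most $r$ entries of the list, with repetitions allowed.
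- **(T2)** For each set $A$ of $r-1$ indices, there is a vector $g$ such that $\big(g,\tfrac{r-1}{r}(x_A-a)\big)$ is compatible, and $\big(G(x_{A\cup l})-g,\tfrac1r(x_l-a)\big)$ is compatible for all $l\notin A$.

Test (T2) is used only for Theorem 5. All queried points are feasible if $t=2$ or if $C$ is convex.

> **Algorithm 1** Elimination, with a constant $M=M(t,\delta)$
>
> 1. Choose a minimal $\frac{\eta}{\Lambda+1}$-net $\mathcal N$ within $\{x\in C:\|x\|_0\le k,\ \|x\|\le R\}$. Set $\mathcal S\leftarrow\mathcal N$.
> 2. Repeat $\lceil 2M\ln(10|\mathcal N|^2)\rceil$ times: draw $M-1$ independent uniform points of $\mathcal S$, and delete every candidate that fails against this list.
> 3. Output any $\hat a\in\mathcal S$.

This scheme and its leave-one-out analysis adapt the inference-dimension method of Kane, Lovett, Moran and Zhang [9].

### 2.2. Theoretical guarantees

**Definition 1** (RDP on $C$). The *RDP of order $s$ on $C$* holds if

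$$\rho_\Lambda\big(\nabla f(x)-\nabla f(a),\,x-a\big)\le\delta\|x-a\| \tag{1}$$

for all $x,a\in C$ with $|\operatorname{supp}x\cup\operatorname{supp}a|\le s$. The *anchored RDP* requires (1) only for $a=a^*$.

**Remark 1.** We normalize the scale $\beta$ of [3] to $1$. The definition in [3] also allows unbounded or negative diagonal entries, so our lower bounds apply to it as well. Our upper bounds use $I\preceq D\preceq\Lambda I$.

**Definition 2.** A class of problems is *tractable* if there is $c=c(t,\delta)$ such that an algorithm making at most $ck\log(2n\Lambda R/\eta)$ queries returns, with probability at least $0.9$, a $k$-sparse $\hat a\in C$ with $\|\hat a-a^*\|\le c\eta$.

It is *intractable* if there are constants $c>0$ and $\Lambda$ such that the following holds for all large $k$. The class contains problems on one set $C$ in the unit ball of $\mathbb R^n$, $n\le k/c$, each with a unique solution and $\nabla f(a^*)=0$. On one of them, any given randomized algorithm making at most $e^{ck}$ queries, anywhere in $\mathbb R^n$, has error greater than $c$ with probability at least $1/2$.

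**Theorem 3** (Arbitrary constraints). *Let $\delta_*=\sqrt{1-\ln2}$.*

*(a) If $\delta<\delta_*$, the anchored RDP of order $2k$ is tractable on all closed sets.*

*(b) If $\delta>\delta_*$, the RDP of order $2k$ is intractable on polytopes, and the RDP of every order is intractable on finite sets.*

**Theorem 4** (Convex constraints, anchored property). *The anchored RDP of order $tk$ is*

*(a) tractable on closed convex sets if $t\ge11Ke^K$;*

*(b) intractable on polytopes if $K\ge4$ and $t\le e^{-4}Ke^K$.*

**Theorem 5** (Convex constraints, all pairs). *There is an absolute constant $c_0$ such that the RDP of order $tk$ is tractable on closed convex sets if $t\ge c_0K^6$.*

The error term has the same form as in [3], and the conditioning $\Lambda$ costs only a logarithm. On the other hand, Algorithm 1 enumerates a net. Its role is to show that the lower bounds are sharp, and it is not a practical method.

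**Remark 2.** The exponential order in Theorem 4 is caused by the unknown diagonal. If $\Lambda=1$, the proof below works with $\rho_1$ in place of $\rho$. The function $\Gamma$ of Section 3.2 is then constant, and $t>K$ suffices. This is Maurey's sampling argument [10].

## 3. UPPER BOUNDS

### 3.1. Stable lists

Call $x_1,\dots,x_M\in\mathcal N$ *stable* if each entry passes against the other $M-1$. Let $\bar x$ be their mean and let $\sigma^2=\frac1M\sum_l\|x_l-\bar x\|^2$.

**Lemma 6.** *Assume the anchored RDP of order $tk$, or the RDP if (T2) is used. Assume $t=2$ or $C$ convex. If $M>K$ and every stable list has $\sigma=O(\eta)$, then Algorithm 1 meets the bounds of Definition 2. Constants depend only on $t,\delta,M$.*

*Proof.* Let $a^\circ\in\mathcal N$ be closest to $a^*$, and put $s=tk$.

*The point $a^\circ$ always passes.* Suppose (1) applies to $(x,a^*)$, and let $\Omega$ be the union of their supports. Write $\nabla f(x)=D(x-a^*)+e+\xi$, where $\xi=\nabla f(a^*)$ and $\|e\|\le\delta\|x-a^*\|$. The magnitude of the $i$-th entry of $G(x)-D(x-a^*)$ is at most $|e_i|+|\xi_i|+\eta/\sqrt s$ on $\Omega$, and at most $|e_i|+(|\xi_i|-\eta/\sqrt s)_+$ elsewhere. At most $s$ entries of $\xi$ exceed $\eta/\sqrt s$ in magnitude, so the norm of this vector is at most $\|e\|+3\eta$.

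For the difference of two gradients, thresholding adds at most $2\eta$ on the joint support and is a contraction off it. Finally, replacing $a^*$ by $a^\circ$ costs at most $(\Lambda+\delta)\|a^*-a^\circ\|\le\eta$. This proves (T1). It also proves (T2), with $g=G\big(((r-1)x_A+a^*)/r\big)$.

*If $b$ passes all $M$ tests of a stable list, then $\|b-\bar x\|=O(\eta)$.* Put $h=\bar x-b$. Let $l(i)$ maximize $x_{l,i}$ if $h_i\ge0$, and minimize it otherwise. For $l\ne l(i)$,

$$|h_i|\le|x_{l,i}-\bar x_i|+\rho\big(G_i(x_l),x_{l,i}-x_{l(i),i}\big)+\rho\big(G_i(x_l),x_{l,i}-b_i\big).$$

To check this, take $h_i\ge0$ and $x_{l,i}>b_i$; the other cases are symmetric or trivial. The second term is then at least $G_i(x_l)$, and the third is at least $x_{l,i}-b_i-G_i(x_l)$.

Choose $l$ so that the coordinates with $l(i)=l$ carry at most $\|h\|^2/M$. By stability, the first two terms form vectors of norm $O(\eta)$. Hence $\sqrt{1-1/M}\,\|h\|\le\delta\|h\|+O(\eta)$, and $M>K$ gives the claim.

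*Elimination.* Call $b\in\mathcal N$ *far* if its distance to $a^\circ$ exceeds twice the bound just obtained. For any $x_1,\dots,x_M$, there is then an $l$ such that the list without $x_l$ rejects $x_l$ or $b$. By symmetry, in each round the expected fraction deleted and the probability of rejecting $b$ sum to at least $1/M$.

Thus $|\mathcal S|\mathbf 1_{b\in\mathcal S}$ contracts in expectation by a factor $1-1/(2M)$. By a union bound, no far point survives, with probability at least $0.9$. Each round makes at most $M^r$ queries, and $|\mathcal N|\le n^k(1+2(\Lambda+1)R/\eta)^k$. ∎

### 3.2. Reduction to one dimension

For real $x,z,a$, set

$$\ell(x,z,a)=\rho(x-z,x-a)^2=\begin{cases}(z-a)_+^2&a<x,\\ (z-a)^2&a=x,\\ (a-z)_+^2&a>x.\end{cases}$$

Let $X$ be a finitely valued random variable with variance $V$. By translation we take $\mathbb EX=0$. Let $\bar X_j$ be the mean of the first $j$ of a sequence of independent copies. Define

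$$\Gamma(x)=\inf_z\mathbb E\,\ell(x,z,X),\qquad L(x)=V-\Gamma(x)\ge0 .$$

If $w(a-x)\ge0$, then

$$\ell(x,z,a)\ge2w(a-z)-w^2. \tag{2}$$

Therefore, for every random variable $w$ with $\mathbb Ew=0$ and $w(X-x)\ge0$,

$$L(x)\le\mathbb E(X-w)^2. \tag{3}$$

In particular $L(0)=0$.

**Lemma 7.** *Let $\pi$ be a probability on $\{1,\dots,r\}$, let $\kappa=\sum_j\pi_j(1+1/j)$, and let $\theta>\delta$. Suppose that*

$$\sum_j\pi_j\,\mathbb E\,\Gamma(\bar X_j)\ge\theta^2\kappa V \tag{4}$$

*for every such $X$. Then, for large $M$, every stable list has $\sigma=O(\eta)$.*

*Proof.* Draw $j\sim\pi$ and independent uniform indices $I_0,\dots,I_j$. Let $x$ be the mean of $x_{I_1},\dots,x_{I_j}$, let $a=x_{I_0}$, and let $F$ be the event $I_0\notin\{I_1,\dots,I_j\}$. Since $\mathbb E\|x-a\|^2=\kappa\sigma^2$, stability gives

$$\mathbb E[\rho(G(x),x-a)^2;F]^{1/2}\le\delta\sqrt\kappa\,\sigma+4\eta. \tag{5}$$

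Fix a coordinate and let $X$ have its empirical law. Mark the indices of its $m=\lfloor\sqrt M\rfloor$ largest and $m$ smallest values. The tuple $I_1,\dots,I_j$ avoids these indices except with probability at most $2r/m$.

When it does, the loss $\ell$ at each index of the tuple is at most the loss at every top index, or at most the loss at every bottom index. The tuple therefore carries at most $r/m$ times the remaining loss. Conditionally on the tuple,

$$\mathbb E[\ell;F]\ge\frac{\Gamma(x)}{1+r/m}\ge\Gamma(x)-\frac{rV}m.$$

Use $\Gamma\le V$ for the other tuples, apply (4), and sum over coordinates. The square of the left side of (5) is at least $(\theta^2-3r/m)\kappa\sigma^2$. Choose $M$ with $\theta^2-3r/m>\delta^2$. ∎

### 3.3. One sample

**Lemma 8.** $\mathbb E\,\Gamma(\bar X_1)\ge2(1-\ln2)V$.

*Proof.* Assume $V>0$. Put $p=\mathbb P(X<0)$, $q=1-p$ and $m=\mathbb EX_+=\mathbb EX_-$. By Cauchy–Schwarz,

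$$\beta:=m^2/\mathbb EX_-^2\le p,\qquad \beta':=m^2/\mathbb EX_+^2\le q.$$

Let $u$ be the nondecreasing rearrangement, on $[0,q]$, of $X$ restricted to $\{X\ge0\}$. Put $m_s=\int_0^su$ and $A_s=\int_0^su^2$.

For $x\ge0$, let $s=\mathbb P(0\le X<x)$ and $y=m_s/(\beta+q-s)$. Take

$$w=\begin{cases}X+y&X\ge x,\\ 0&0\le X<x,\\ (1-y\beta/m)X&X<0.\end{cases}$$

Then $\mathbb Ew=0$ and $y\beta\le m$, so (3) gives

$$L(x)\le A_s+\frac{m_s^2}{\beta+q-s}.$$

The right side increases with $s$, and $\mathbb P(0\le X<u(s))\le s$. Monotonicity of $u$ gives $m_s\le ms/q$ and

$$\int_0^qA_s\,ds=\int_0^qu(s)^2(q-s)\,ds\le\int_0^qu(s)(m-m_s)\,ds=\frac{m^2}2.$$

Consequently, with $b=q/\beta$,

$$\mathbb E[L(X);X\ge0]\le m^2\big(\tfrac12+I(b)\big),\qquad I(b)=\int_0^1\frac{bv^2\,dv}{1+b(1-v)}.$$

The same argument on $\{X<0\}$ gives this bound with $b'=p/\beta'$.

Now $bb'\ge1$, so $b+b'\ge2$ and

$$V/m^2=b/q+b'/p\ge(\sqrt b+\sqrt{b'})^2\ge b+b'+2.$$

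The function $I$ is concave, $I'\le1/3$, and $I(1)=4\ln2-5/2$. With $c=2\ln2-1>1/3$,

$$1+I(b)+I(b')\le4c+\tfrac13(b+b'-2)\le c\,(b+b'+2).$$

Hence $\mathbb EL(X)\le cV$. ∎

This is (4) with $r=1$, $\kappa=2$ and $\theta=\delta_*$. Theorem 3(a) follows from Lemmas 6 and 7.

### 3.4. Averages of many samples

We use the Sparre Andersen–Spitzer formula [11, XII.7]: a random walk $S_j$ with i.i.d. steps satisfies

$$\mathbb P(S_j<0\text{ for all }j\ge1)=\exp\Big(-\sum_{j\ge1}\tfrac1j\,\mathbb P(S_j\ge0)\Big). \tag{6}$$

**Lemma 9.** *For every integer $J\ge1$, $\ \sum_{j>J}\frac1j\,\mathbb EL(\bar X_j)\le(1+1/J)V$.*

*Proof.* Fix $x>0$. Let $S_j=\sum_{i\le j}(X_i-x)$, let $A$ be the event in (6), and let $\alpha=\alpha(x)=\mathbb P(A)$. The steps are bounded with negative mean, so $\alpha>0$. We first show that

$$L(x)\le\alpha(x)\,\mathbb EX_-^2+x^2. \tag{7}$$

Put $\xi=X_1-x$, $\zeta=\xi_-$ and $\varphi=\mathbb P(A\mid X_1)$. Then $\mathbb E\varphi=\alpha$. Also $\varphi=0$ when $\xi\ge0$, and $\alpha\le\varphi\le1$ when $\xi<0$.

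The maximum $W=\max_{j\ge0}S_j$ is integrable. Let $W'$ and $A'$ be defined from $X_2,X_3,\dots$ in the same way. Lindley's relation $W=(\xi+W')_+$ gives $\mathbb E(\xi+W')_-=x$. Since $\zeta\mathbf 1_{A'}\le(\xi+W')_-\le\zeta\mathbf 1_A$,

$$\alpha\,\mathbb E\zeta\le x\le\mathbb E\varphi\zeta. \tag{8}$$

For $c\ge0$ we have, pointwise,

$$\ell(x,x-c,X_1)-\xi^2+\alpha\zeta^2\ge2c(\xi+\varphi\zeta)+c^2(1-\varphi/\alpha).$$

There are three cases.

- If $\xi\ge0$, the two sides are equal.
- If $\xi<0$ and $\zeta\ge c$, their difference is $\alpha\zeta^2-2c\varphi\zeta+c^2\varphi/\alpha\ge(\alpha\zeta-c\varphi)^2/\alpha$.
- If $0<\zeta<c$, the claim reads $(1-\varphi)\zeta^2+(\varphi-\alpha)\zeta^2\le2c(1-\varphi)\zeta+c^2(\varphi-\alpha)/\alpha$, which holds term by term.

By (8), the right side has nonnegative mean. Thus $\mathbb E\ell\ge V+x^2-\alpha\mathbb E\zeta^2$. Moreover $\zeta^2\le(X_1)_-^2+2x\zeta$, so (8) gives $\alpha\mathbb E\zeta^2\le\alpha\mathbb EX_-^2+2x^2$. For $c<0$, inequality (2) with $w=\xi$ gives $\mathbb E\ell\ge V$. This proves (7).

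Let $\mu=\sum_{j\ge1}\frac1j\operatorname{Law}(\bar X_j)$. By (6), $\alpha(x)=e^{-\mu[x,\infty)}$. Since $\mu\{x>0:\mu[x,\infty)\le v\}\le v$ for all $v$,

$$\int_{(0,\infty)}\alpha\,d\mu\le\int_0^\infty e^{-v}dv=1.$$

Apply the same argument to $-X$. The sum in the lemma is at most $\mathbb EX_-^2+\mathbb EX_+^2+\sum_{j>J}V/j^2$. ∎

*Proof of Theorem 4(a).* Take $J=\lceil2K\rceil$, $H=\sum_{J<j\le r}1/j$, and $\pi_j=1/(jH)$ for $J<j\le r$. Then $\kappa\le1+1/(JH)$, and Lemma 9 gives (4) with $\theta^2=1-(1+2/J)/H$. Since

$$H>\ln\frac{t}{J+1}\ge\ln\frac{11Ke^K}{4K}>K+1\ge K(1+2/J),$$

we have $\theta^2>1-1/K=\delta^2$. Lemmas 6 and 7 conclude the proof. ∎

### 3.5. Using all pairs

*Proof of Theorem 5.* Take a list that is stable for (T1) and (T2). Fix a coordinate. Center and sort its values as $X_1\le\dots\le X_M$, with variance $V$. For $|B|=r$, let $X_B$ be the average over $B$, and let $z_B$ be $X_B$ minus this coordinate of $G(x_B)$.

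Let $e(A,a)$ and $v(A,a,l)$ be the values of $\rho$, in this coordinate, for the two pairs in the test (T2) of $x_a$. Adding the corresponding one-sided inequalities eliminates $g$:

$$X_a\le\min(X_l,X_A)\ \Longrightarrow\ z_{A\cup l}-X_a\le e(A,a)+v(A,a,l). \tag{9}$$

The mirror statement holds when $X_a\ge\max(X_l,X_A)$.

Expectations below are over uniform disjoint $A,a,l$, with $B=A\cup l$. Note that $\mathbb EX_B^2\le V/r$. Put $\gamma=r^{-1/3}$, $m'=\lceil\gamma M/r\rceil$ and $m=\lceil\gamma^2M/r\rceil$, with $M$ so large that $r/m\le\gamma$. Then $\sqrt{M/m}\le r\sqrt\gamma$. Write

$$\Delta=\sqrt\gamma\,\big(\sqrt V+\|e\|_{L^2}+r\|v\|_{L^2}\big).$$

Call the $m'$ lowest and $m'$ highest indices *extreme*, the next $m$ on each side the *buffer*, and the rest the *core*. The constants in the next three steps are absolute.

*Buffer.* Each non-extreme index has $X_l^2\le VM/m'$. Hence $\mathbb E[X_l^2;\text{buffer}]=O(\gamma V)$.

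*Core.* For $B$ in the core and $l\in B$, let $d(B,l)=\big(\operatorname{sign}(X_l-X_B)(X_l-z_B)\big)_+$. The argument for (2), with $w=X_l-X_B$, gives

$$\sum_{l\in B}d(B,l)^2\ge\sum_{l\in B}(X_l-X_B)^2.$$

If $X_l<X_B$, then (9) gives $d\le e+v$ for the at least $m-r$ indices $a\in[l-m,l)\setminus A$. These indices are non-extreme and satisfy $X_a<X_A$. If $X_l>X_B$, use $(l,l+m]$ instead. Each pair $(A,a)$ is thus used for at most $m$ values of $l$. Minkowski's inequality yields

$$\sqrt{1-r/m}\;\mathbb E[d^2;B\subset\text{core}]^{1/2}\le\mathbb E[e^2;a\text{ non-extreme}]^{1/2}+\sqrt{M/m}\,\|v\|_{L^2}.$$

Given $l$ in the core, $B$ lies in the core with probability $1-O(\gamma)$. Therefore

$$\mathbb E[X_l^2;\text{core}]^{1/2}\le\mathbb E[e^2;a\text{ non-extreme}]^{1/2}+O(\Delta).$$

*Extremes.* For $B$ in the core, choose its lowest index $l$ if $z_B\ge X_B$, and its highest otherwise. The same windows give $|z_B-X_B|\le e+v$, and each $(A,a)$ is used at most $2m$ times. Only one of the $r$ indices of $B$ is used now, so

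$$\mathbb E[(z_B-X_B)^2;B\subset\text{core}]=O(r)\big(\|e\|_{L^2}^2+\tfrac Mm\|v\|_{L^2}^2\big).$$

For extreme $a$ and any $B=A\cup l$ in the core, (9) gives $|X_a|\le|X_B|+e+v+|z_B-X_B|$. Given $B$, the index $a$ is extreme with probability $O(\gamma/r)$. Given $a$, the set $B$ lies in the core with probability $1-O(\gamma)$. Hence

$$\mathbb E[X_a^2;\text{extreme}]^{1/2}\le\mathbb E[e^2;a\text{ extreme}]^{1/2}+O(\Delta).$$

The three steps give $\sqrt V\le\|e\|_{L^2}+O(\Delta)$. Now take Euclidean norms over coordinates. By (T2), the norm of the numbers $\|e\|_{L^2}$ is at most $\delta\sigma+4\eta$, and that of the numbers $\|v\|_{L^2}$ is at most $2\sigma/r+4\eta$. Thus

$$\sigma\le\big(\delta+O(r^{-1/6})\big)\sigma+O(r\eta).$$

Since $1-\delta\ge1/(2K)$, Lemma 6 applies when $t\ge c_0K^6$. ∎

## 4. LOWER BOUNDS

### 4.1. Hiding a vertex

We use the standard hiding argument of oracle complexity [12]. Suppose $f_1,\dots,f_N$ have well separated solutions $a_1,\dots,a_N$. Suppose also that at each point at most $\nu$ of them differ from a function $f_0$ in value or gradient. Run an algorithm making $q$ queries on $f_0$. Its run is the same on all but $\nu q$ of the $f_l$, so its average success probability is at most $(\nu q+1)/N$.

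A *scalar model* consists of a finitely valued random type $\omega$ and, given $\omega$, i.i.d. finitely valued nonconstant variables $X_0,X_1,\dots$ We build $N=\lceil e^{c'k}\rceil$ points $a_l$, each with two parts.

- The *payload* has $d=\lfloor k/(4t)\rfloor$ coordinates. Each is an independent copy of the scalar model, in which $a_l$ takes the value $X_l$.
- The *tag* is $\varepsilon\mathbf 1_{T_l}$, for a small constant $\varepsilon>0$. There are $k'=k-d$ blocks of $P=144t^2$ tag coordinates, and $T_l$ picks one uniformly in each block.

Fix any tolerance. For small $c'>0$ and large $k$, Hoeffding's inequality and a union bound give a realization with two properties.

**(F1)** For any $t$ distinct points, the empirical law of the type and their payload entries is within the tolerance of the law of $(\omega,X_0,\dots,X_r)$, in total variation.

**(F2)** Distinct tags share at most $2k'/P$ coordinates.

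By (F2), two tags cover more than $k$ coordinates, and $t+1$ tags cover at least $(t+1)k'(1-t/P)>tk$. Thus the only $k$-sparse points of $\operatorname{conv}\{a_l\}$ are the $a_l$. Any two points of this polytope with joint support of size at most $tk$ involve at most $t$ vertices in total.

By (F1), the mutual distances are $\Omega(\sqrt k)$, while the norms are $O(\sqrt k)$. Replacing $f$ by $x\mapsto f(Rx)/R^2$ preserves (1) and moves the construction into the unit ball. It remains to construct the costs, with $\nu$ and $\Lambda$ independent of $k$.

### 4.2. Proof of Theorem 3(b)

Take $t=2$, a single type and a large integer $Q$. Let

$$X=\pm\Big(1+\frac{1-\tau}Q\Big),\qquad\psi(X)=\pm\frac{1-\tau}{1+\tau},$$

where the common sign is uniform and $\tau$ is uniform on $\{1/Q,\dots,1\}$. The function $\psi$ is nondecreasing on these values. Extend it to a smooth nondecreasing function with bounded derivative.

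Fix $X_1$ and put $y=(1-\tau)/(1+\tau)$. The loss $\ell(X_1,-\psi(X_1),X_0)$ vanishes unless $X_0$ has the opposite sign, or has the same sign and $|X_0|\ge|X_1|$. As $Q\to\infty$, its conditional mean is

$$\tfrac12(1-y)^2+\tfrac\tau2(1+y)^2+o(1)=\frac{2\tau}{1+\tau}+o(1).$$

Its mean therefore tends to $2(1-\ln2)$, while $\mathbb E(X_1-X_0)^2\to2$.

Set $f_0(x)=\frac12\|x\|^2+\sum_{i\le d}\int_0^{x_i}\psi$. For large $\Lambda$, it satisfies (1) on $\mathbb R^n$ with constant $0$. Fix $\delta'\in(\delta_*,\delta)$. Take $Q$ and then $\Lambda$ large, and take $\varepsilon$ and the tolerance small. By (F1),

$$\rho_\Lambda(\nabla f_0(b),b-a)\le\delta'\|b-a\|\quad\text{for all distinct vertices }a,b. \tag{10}$$

*Finite sets.* Let $C=\{a_l\}$, and choose disjoint small balls around its points. Obtain $f_l$ by modifying $f_0$ smoothly in the ball at $a_l$, so that it equals a constant below $\min_Cf_0$ near $a_l$. By (10), the RDP holds at every order. Here $\nu=1$.

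*Polytopes.* Let $C=\operatorname{conv}\{a_l\}$. Each pair in Definition 1 lies on a segment between two vertices. By (F2), these segments meet only at endpoints.

For vertices $a\ne b$ put $h=b-a$. By (F1), after decreasing $\varepsilon$ and the tolerance, there is a single constant $f^*$ such that

$$f_0(b)-\tfrac12\langle\nabla f_0(b),h\rangle-f^*=\tfrac16\,\epsilon_{ab}\|h\|^2,\qquad|\epsilon_{ab}|\le\delta-\delta'.$$

For $a=a_l$, we prescribe the gradient and value of $f_l$ at $a+\theta h$, $0\le\theta\le1$, to be

$$T(\theta)=\theta\nabla f_0(b)+\epsilon_{ab}\theta(1-\theta)h,\qquad F(\theta)=f^*+\int_0^\theta\langle T(u),h\rangle\,du.$$

They equal $0$ and $f^*$ at $a$, and they agree with $f_0$ at $b$. Moreover,

$$T(\theta)-T(\theta')=(\theta-\theta')\big(\nabla f_0(b)+\epsilon_{ab}(1-\theta-\theta')h\big).$$

So (10) gives (1) on the segment. It follows that $F(1)-F(0)\ge(1-\delta)\|h\|^2/2$, and $a$ is the unique solution.

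To realize these data, first modify $f_0$ in a small ball at $a$ to a smooth $\tilde f$ equal to $f^*$ near $a$. Then, for each $b$, write $x=a+\theta h+v$ with $v\perp h$, and add for $0<\theta<1$ the term

$$\chi\Big(\frac{\|v\|}{\gamma\,\theta(1-\theta)}\Big)\Big[F(\theta)-\tilde f(a+\theta h)+\langle T(\theta)-\nabla\tilde f(a+\theta h),v\rangle\Big].$$

Here $\chi$ is smooth, equal to $1$ near $0$, and zero on $[1,\infty)$. The bracket is smooth and vanishes with its gradient at both endpoints. The gradient of the cutoff grows at most like the inverse distance to them. The term is therefore $C^1$ when extended by zero, and it produces $F$ and $T$ on the segment.

Take the balls and $\gamma>0$ small. The supports of these terms for distinct segments then meet only at endpoints, and they avoid the balls at other vertices. Segments not containing $a$ are unaffected, and $\nu=2$. ∎

### 4.3. Proof of Theorem 4(b)

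The scalar model must now defeat every convex combination of $r$ samples.

**Lemma 10.** *Let $K\ge4$ and $r\le Ke^{K-4}$. There are a scalar model and continuous functions $g_\omega$ such that, for every probability vector $\lambda$ and $x=\sum_{l=1}^r\lambda_lX_l$,*

$$\mathbb E\,\rho(g_\omega(x),x-X_0)^2<\delta^2\,\mathbb E(x-X_0)^2.$$

*Proof.* We may take $r=\lfloor Ke^{K-4}\rfloor$. For $p\in(0,1)$ and $q=1-p$, define

$$L_j(p)=\frac{jp}q\int_p^1\frac{(1-s)^j}s\,ds.$$

*Step 1: a law for $p$.* Let $p_0=e^{-2}/r$ and $p_1=1/K$. Consider the measure $\mu$ with an atom of mass $2(1-p_0)$ at $p_0$ and density $(1-p)/p$ on $[p_0,p_1]$. Its mass is at most $4+\ln(r/K)\le K$. For $j\le r$,

$$\int L_j\,d\mu=j\int_{p_0}^1(1-s)^j\,\frac{\min(s,p_1)+p_0}s\,ds.$$

Since $\int_{p_0}^{1/r}(1-js)\,ds/s\ge1$, this is at least

$$j\int_0^{p_1}(1-s)^jds\ge1-\frac1j-e^{-j/K}\ge1-\frac{1+K/e}j>1-\frac{K-1}j.$$

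Normalize $\mu$ and approximate it by a finitely supported law. As $\delta^2=1-1/K$, we obtain a random $p$ with

$$1-\mathbb EL_j(p)<\delta^2(1+1/j),\qquad1\le j\le r. \tag{11}$$

*Step 2: the model.* Let $Q$ be a large integer, $R_1=Q$ and $R_{m+1}=R_m^{2Q+2}$. The type is $(p,m)$, with $m$ uniform on $\{1,\dots,Q\}$ and independent of $p$. Write $R=R_m$.

Let $X=-1$ with probability $p$. Otherwise let $X=R^{-u}$, with $u$ uniform on $\{1,\dots,Q\}$. Let $\tau(x)$ be $\log_R(1/x)/Q$ clipped to $[0,1]$, with $\tau=1$ for $x\le0$. Put

$$y(x)=\frac p{p+q\tau(x)},\qquad g_\omega(x)=x+y(x).$$

The loss to be estimated is $\ell(x,-y(x),X_0)$. All $o(1)$ terms refer to $Q\to\infty$ and are uniform in $\lambda$.

*Step 3: the estimate.* Call $m$ *good* if no weight lies in $(R_m^{-Q-1},R_m^{-1/2})$. These intervals are disjoint, so at most $r$ values of $m$ are bad. They contribute $o(1)$.

For good $m$, call a weight *large* if it is at least $R^{-1/2}$. Let $j\ge1$ be the number of large weights; it does not depend on $p$. Given the type,

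$$\mathbb E(x-X_0)^2=(1+\|\lambda\|^2)\operatorname{Var}X\ge pq(1+1/j)-o(1).$$

If a sample with a large weight equals $-1$, then $x<0$ and $y=p$. The mean loss is then at most $\mathbb E(X_0+p)^2=pq+o(1)$.

Otherwise, which has probability $q^j$, let $u$ be the least exponent among these $j$ samples. Then

$$R^{-u-1}<R^{-u-1/2}-rR^{-Q-1}\le x<R^{-u+1}.$$

So $\tau=u/Q+o(1)$, and the loss vanishes when $X_0$ is positive with exponent greater than $u$. The mean loss is at most

$$p(1-y)^2+q\tau y^2+o(1)=pq\Big(1-\frac{p(1-\tau)}{p+q\tau}\Big)+o(1).$$

The law of $\tau$ tends to the density $j(1-\tau)^{j-1}$. Substituting $s=p+q\tau$ shows that the two cases together have mean loss at most $pq(1-L_j(p))+o(1)$.

Finally, rescale the variable and the values of $g_\omega$ by $(pq)^{-1/2}$ in each type. Averaging and applying (11) proves the lemma. ∎

*The base cost.* The function $\rho_\Lambda$ is continuous and decreases to $\rho$ as $\Lambda\to\infty$. By compactness of the simplex, Lemma 10 holds with some finite $\Lambda$ and a uniform gap. By continuity, the gap persists if $x$ also gives $X_0$ a weight at most some $\lambda_0\in(0,1/2)$.

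Let $C=\operatorname{conv}\{a_l\}$ and $f_0(x)=\sum_{i\le d}\int_0^{x_i}g_{\omega_i}$. The tags add at most $\varepsilon^2tk$ to the squared error. For small $\varepsilon$ and tolerance, (F1) therefore gives

$$\rho_\Lambda(\nabla f_0(x),x-a_l)\le\delta\|x-a_l\| \tag{12}$$

whenever $x$ is a convex combination of $a_l$, with weight at most $\lambda_0$, and $r$ other vertices.

*The planted costs.* Choose smooth nondecreasing functions $\phi,\chi:\mathbb R\to[0,1]$. Let $\phi$ rise from $0$ to $1$ on $[0,\varepsilon\lambda_0]$, and let $\chi$ do so on $[1/4,1/2]$. With sums over tag coordinates, put

$$H_l(x)=\frac1{k'}\sum_{i\in T_l}(1-\phi(x_i))+\frac1{8tk'}\sum_{i\notin T_l}\phi(x_i).$$

Let $q_l(x)=\frac12\|x-a_l\|^2-c_1k$, with $c_1$ so large that $0\le f_0-q_l=O(k)$ on $C$. Define

$$f_l=q_l+\chi(H_l)\,(f_0-q_l).$$

Then $f_l=q_l$ near $a_l$ and $f_l\ge q_l$ on $C$. So $a_l$ is the unique solution and $\nabla f_l(a_l)=0$. In general,

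$$\nabla f_l=\chi\nabla f_0+(1-\chi)(x-a_l)+\chi'\,(f_0-q_l)\nabla H_l .$$

On $C$, the last term equals $D'(x-a_l)$ for a diagonal $D'\succeq0$ that is bounded independently of $k$. Indeed, on $T_l$ it is nonpositive and vanishes unless $x_i-\varepsilon\le-\varepsilon/2$. Off $T_l$, we have $0\le\phi'(x_i)\le\|\phi''\|_\infty x_i$.

Let $x\in C$ have joint support with $a_l$ of size at most $tk$. Then $x$ is a convex combination of $a_l$ and $r$ other vertices. If the weight of $a_l$ exceeds $\lambda_0$, then $H_l(x)\le1/8$ and $\nabla f_l(x)=x-a_l$. Otherwise (12) supplies a diagonal $D$, and (1) holds with the diagonal $\chi D+(1-\chi)I+D'$. This proves the anchored RDP, with a larger constant $\Lambda$.

*Hiding.* The value and gradient of $f_l$ agree with those of $f_0$ unless $H_l(x)<1/2$. That inequality implies

$$\sum_{i\in T_l}\phi(x_i)>k'/2\qquad\text{and}\qquad\sum_i\phi(x_i)<(4t+1)k'.$$

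If it held for $12t$ indices, (F2) would give $\sum_i\phi(x_i)>6tk'-(12t)^2k'/P=(6t-1)k'$, a contradiction. Thus $\nu<12t$. ∎

## 5. APPLICATION TO THE POISSON CONSTRAINT

A Poisson likelihood is finite only at nonnegative images. For a dictionary $\Phi$, this leads to $C=\{\alpha:\Phi\alpha\ge0\}$. Consider GSP started at $0$, with both of its minimizations restricted to $C$. The next example shows that the guarantee of [3] does not extend to this set for any fixed constant.

**Proposition 11.** *Let $k\ge3$ and let $\Phi$ be the orthonormal Haar basis on $n=2^{k-1}$ pixels. There is a strongly convex quadratic $f$ whose minimizer is a $k$-sparse unit vector of $C$, which satisfies (1) on $\mathbb R^n$ with $\Lambda=1$ and $\delta=2^{1-k/2}$, and on which GSP never leaves $0$.*

*Proof.* Let $a^*$ be the coefficient vector of one pixel of unit intensity. It has $k-1$ nonzero wavelet coefficients, and the coefficient $n^{-1/2}$ on the constant atom $e_0$. Choose $j\notin\operatorname{supp}a^*$ and put $u=n^{-1/2}(e_j-e_0)$. A multiple of a reflection gives a symmetric $E$ with $Ea^*=u$ and $\|E\|=\|u\|=2^{1-k/2}$. Let

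$$f(\alpha)=\tfrac12\langle\alpha-a^*,(I+E)(\alpha-a^*)\rangle.$$

The gradient $\nabla f(0)=-(a^*+u)$ has exactly $k$ nonzero entries, all on atoms of mean zero. GSP selects these atoms. The only nonnegative image in their span is $0$, so the iterate does not move. ∎

## 6. CONCLUSION

With an unknown positive bounded diagonal and an arbitrary known feasible set, the query complexity of sparse minimization changes from nearly linear to exponential in $k$ at $\delta=\sqrt{1-\ln2}$. On convex sets, a higher order removes this barrier. The order required is $\Theta(Ke^K)k$ for the anchored property and at most $O(K^6)k$ for the full one.

Several questions remain open. We have not determined the critical constant for convex sets at order $3k$, and we do not claim that the exponent $6$ is optimal. We do not know whether the factor $\log\Lambda$ can be removed. It would also be useful to identify the feasible sets on which these guarantees can be reached in polynomial time.
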